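# The Disclosure Cost of Efficient Kernel Learning: Nearly Tight Worst-Case Bounds under Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Nyström methods exchange gradients to protect local data, but their centers are raw training inputs. Assuming that learning with errors (LWE) is hard, we show that no polynomial-time method can avoid such disclosure for general kernels. Let $N$ be the sample size, $r\in[1/2,1]$ the regularity, and $\gamma\in(0,1]$ the capacity exponent. We construct an artificial polynomial-time kernel on a set of bit strings, and distributions for it, on which every polynomial-time learner with the optimal rate $N^{-2r/(2r+\gamma)}$ exposes $\Omega(N^{\gamma/(2r+\gamma)})$ training inputs. The attacker knows the distribution, runs the predictor on arbitrary strings, and with overwhelming probability makes no false accusation. For the same kernel, efficient $(1,1/N)$-differentially private learners have constant worst-case risk, although an inefficient one attains the optimal rate. Finally, a distributed Nyström algorithm with a trusted aggregator matches the disclosure bound up to a logarithm. It works for every bounded kernel and any number of processors, and it is private for all examples that it does not disclose.

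## 1. Introduction

Kernel ridge regression (KRR) has optimal learning rates, and Nyström approximation and distributed learning make it affordable. Yin et al. (2021) combine the two techniques in DKRR-NY-CM. Their processors communicate gradients, with the aim of keeping local data private.

One disclosure remains. All processors need the Nyström centers, which are $N^{1/(2r+\gamma)}$ unmodified training inputs, and the final predictor contains them. One might hope to remove them by synthetic centers, random features, encryption, or more communication. This paper asks how many training points an efficient kernel learner *must* disclose.

We determine the worst-case answer up to a logarithm. The lower bounds assume LWE and concern a specially constructed kernel. They apply to all polynomial-time learners that output a circuit, including learners tailored to that kernel.

First, an attacker who knows the distribution identifies $\Omega(N^{\gamma/(2r+\gamma)})$ training inputs from any rate-optimal predictor, by running it on strings of the attacker's choice. In the basic setting $r=1/2$, $\gamma=1$, this is $\Omega(\sqrt N)$ inputs.

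Second, suppose a learner discloses $m$ examples and is $(1,1/N)$-private for the others. Its worst-case risk is $\Omega((1+m)^{-2r/\gamma})$, and it is $\Omega((1+m)^{-2r})$ if the disclosed examples are chosen independently of the data. The sampling scale $N^{1/(2r+\gamma)}$ of uniform Nyström is therefore necessary for all learners of the latter kind.

Third, a distributed algorithm with a trusted aggregator attains both trade-offs up to logarithms, for every bounded kernel. With unlimited time and a finite input space, it needs no disclosure at all. The need for centers is thus computational.

Sections 2 and 3 cover earlier work and background. Section 4 gives the algorithm and Section 5 the theorems. All proofs are in the Supplementary.

## 2. Related Work

**Nyström and distributed learning.** Up to logarithms, $N^{1/(2r+\gamma)}$ uniform centers or $N^{\gamma/(2r+\gamma)}$ leverage-score centers preserve the rate of Caponnetto & De Vito (2007); see Rudi et al. (2015; 2018). Lin et al. (2020) enlarge the number of processors by communication that involves the inputs. Yin et al. (2021) use gradients and shared centers instead. Damiani et al. (2024) generate landmarks from a shared seed to avoid sharing data.

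**Private kernel learning.** Random features handle translation-invariant kernels (Chaudhuri et al., 2011; Rubinstein et al., 2012). For general kernels, Jain & Thakurta (2013) release predictions or use public points. Hall et al. (2013) add a Gaussian process, which need not have a short description. Balcan et al. (2006) show that a feature map cannot in general be built from a kernel oracle without samples. That oracle bound does not restrict algorithms that read the inputs and know the code of the kernel.

**Hardness of privacy.** Dwork et al. (2009) first used traitor tracing (Chor et al., 1994) against efficient private algorithms, and we build on their idea. Bun & Zhandry (2016) and Bun et al. (2024) separate efficient private learning from PAC and online learning, using order- and function-revealing encryption obtained from multilinear maps or obfuscation. Brown et al. (2021) and Attias et al. (2024) prove that memorization is statistically necessary in other learning problems.

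## 3. Background

The sample $D=\{(x_i,y_i)\}_{i=1}^N$ is drawn i.i.d. from $\rho$ on $X\times[-1,1]$ and split among $p$ processors. The kernel $K$ is positive semidefinite with $K(x,x)\le1$, and its RKHS $\mathcal H$ is separable. Write
$$K_x=K(x,\cdot),\quad C=\mathbb E\,K_x\otimes K_x,\quad C_\lambda=C+\lambda I,\quad \mathcal N(\lambda)=\operatorname{Tr}(CC_\lambda^{-1}),$$
and let $C_N$ be the empirical version of $C$. The regression function is $f_{\mathcal H}(x)=\mathbb E[y\mid x]$, and the excess risk is $\mathcal R(f)=\|f-f_{\mathcal H}\|_\rho^2$.

### 3.1. KRR with Nyström

KRR minimizes $\frac1N\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$. Nyström KRR minimizes the same objective over $V=\operatorname{span}\{K_{x_i}:i\in J\}$, for a set $J$ of centers. We write $P$ for the orthogonal projection onto $V$.

### 3.2. Efficient Learners

In the lower bounds, inputs are bit strings and $\ell$ is a security parameter. The symbol $\mathrm{negl}$ denotes a quantity that decays faster than every inverse polynomial in $\ell$.

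A learner is *efficient* if it is a randomized circuit family of size polynomial in its input length, and it outputs a Boolean circuit $\hat f$ with rational values. This includes every distributed protocol with polynomial total work, whatever its number of processors and rounds. It does not include a prediction service that remembers earlier queries.

### 3.3. Privacy outside the Centers

**Definition 1.** Let the output $\mathcal A(D)$ of a learner include its predictor and a set $J\subseteq[N]$ of disclosed indices. The learner is *$(\varepsilon,\delta)$-private outside $J$* if
$$\Pr[\mathcal A(D)\in E,\ i\notin J]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$$
for every $i$, every pair $D,D'$ differing only in example $i$, and every event $E$.

The case $J=\emptyset$ is ordinary differential privacy. A fixed set $J$ models public data.

### 3.4. Traitor Tracing

A *succinct tracing scheme* for $U$ users generates a public key, a tracing key, and one secret key per user. Anyone can encrypt a sign $\sigma\in\{\pm1\}$. Every user can decrypt it deterministically, except with probability $\mathrm{negl}$. User keys, ciphertexts and decryption time are bounded by $\mathrm{poly}(\ell,\log U)$, while setup and encryption take time $\mathrm{poly}(\ell,U)$.

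A randomized circuit $B$ has *advantage* $\alpha$ if it recovers a uniform sign from a fresh encryption with probability $1/2+\alpha$. The tracer receives the tracing key, an integer $w$, and oracle access to $B$. It returns a set of users in time $\mathrm{poly}(\ell,U,w)$.

Security means the following. Let $U$ and $w$ be polynomially bounded. A polynomial-size adversary receives the public key and the keys of a set $S$ of its choice, and outputs $B$. Then, with probability $1-\mathrm{negl}$:

- **(T1)** the traced set is contained in $S$;
- **(T2)** the traced set is nonempty if $B$ has advantage at least $1/w$.

## 4. DKRR-NY with Private Communications (DKRR-NY-PC)

### 4.1. Motivation

An example can affect a Nyström predictor through the choice of centers and through the gradients. To control the first effect, each example *volunteers* as a center with a small probability, computed from centers that are already public. Staying silent then reveals almost nothing. To control the second, we clip the gradients and add noise.

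The ingredients are known. The sampler follows Rudi et al. (2018), and noisy gradient descent follows Bassily et al. (2014). Jain & Thakurta (2014) observed that Gaussian noise can have a dimension-free effect on prediction error. The role of the algorithm here is to show that our lower bounds are nearly tight.

### 4.2. The Algorithm

Fix $\varepsilon\in(0,1]$. Put $\lambda_t=2^{-t}$, let $\lambda=\lambda_{t_*}$ for an integer $t_*\ge0$, and set
$$\beta=112\log N,\quad \Lambda=\log^2N,\quad M=\Big\lceil \frac{4\log N}{\lambda}\Big\rceil,\quad \tau^2=\frac{100M\log^6N}{N^2\varepsilon^2},\quad \delta_N=e^{-\log^2N}.$$
Let $\psi$ denote truncation to $[-\Lambda,\Lambda]$. The global processor is trusted with the local gradient sums.

**Algorithm 1 (DKRR-NY-PC).**

1. *Choose centers by one of two rules.*
   - **Uniform rule.** Each example volunteers independently with probability $\beta/(N\lambda)$.
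   - **Leverage rule.** Set $\tilde C_0=0$. For $t=1,\dots,t_*$, example $i$ volunteers independently with probability
     $$q_{t,i}=\frac\beta N\big\langle K_{x_i},(\tilde C_{t-1}+\lambda_{t-1}I)^{-1}K_{x_i}\big\rangle .$$
     Set $\tilde C_t=\frac1N\sum_i q_{t,i}^{-1}K_{x_i}\otimes K_{x_i}$, summed over the volunteers of stage $t$.

   Volunteers broadcast their inputs, and $J$ is the set of all volunteers.

2. *Communicate gradients.* Set $f_0=0$. For $t=0,\dots,2M-1$:
   - **Local processors:** send the sum of $\psi(f_t(x_i)-y_i)PK_{x_i}$ over their examples.
   - **Global processor:** draw a standard Gaussian vector $\zeta_t$ in $V$ and broadcast
     $$f_{t+1}=f_t-\tfrac12\Big(\tfrac1N\textstyle\sum_i\psi(f_t(x_i)-y_i)PK_{x_i}+\lambda f_t+\tau\zeta_t\Big).$$

3. *Output* $\frac1M\sum_{t=M+1}^{2M}f_t$, with its values truncated to $[-1,1]$.

### 4.3. Complexity Analysis

We count kernel evaluations, real arithmetic operations and Gaussian draws. A processor with $n$ examples and $m$ centers needs time $\tilde O(nm^2+m^3+Mnm)$ and space $O(nm+m^2)$. After the centers are shared, it communicates $O(Mm)$ numbers.

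In the basic setting with $p=\sqrt N$ equal parts, this is $\tilde O(N^{1.5})$ time and $\tilde O(N)$ space per processor, as in Yin et al. (2021). The number of rounds is larger, namely $\tilde O(\sqrt N)$.

## 5. Theoretical Analysis

### 5.1. Basic Assumptions

Fix $r\in[1/2,1]$, $\gamma\in(0,1]$ and $Q,R\ge1$.

**Assumption 1.** $f_{\mathcal H}\in\mathcal H$.

**Assumption 2.** $\mathcal N(\lambda)\le Q\lambda^{-\gamma}$ for all $\lambda>0$.

**Assumption 3.** $f_{\mathcal H}=C^{r-1/2}g$ with $\|g\|_{\mathcal H}\le R$.

Let $\mathcal P$ be the class of distributions that satisfy Assumptions 1–3 for the kernel under discussion.

**Assumption 4.** LWE with subexponential modulus-to-noise ratio is hard for polynomial-size circuits.

Assumption 4 implies that one-way functions and succinct tracing schemes exist (Goyal et al., 2018). Theorems 1 and 2 use only these two consequences.

### 5.2. Disclosure by Every Efficient Learner in Probability

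**Theorem 1.** *Under Assumption 4, there are a set $X^*\subseteq\{0,1\}^*$, a polynomial-time positive semidefinite kernel $K^*:X^*\times X^*\to\{0,\pm1\}$, and a polynomial $L$ with the following property.*

*Let $N(\ell)$ and $h(\ell)$ be polynomially bounded positive integers. There is a random description of a distribution $\rho$ whose inputs have length $L(\ell)$ and probability at most $N^{-3}$ each. There is also a polynomial-time attacker which, given this description and oracle access to $\hat f$ on all strings of that length, outputs a set $T$. For every efficient learner, with probability $1-\mathrm{negl}$:*

1. *$\rho\in\mathcal P$ and $T\subseteq\{x_1,\dots,x_N\}$;*
2. *if $\mathcal R(\hat f)\le h^{-2r}/128$, then $|T|\ge\lfloor h^\gamma\rfloor/2$.*

*Proof.* See Supplementary B. ∎

Take $h$ to be a small constant multiple of $N^{1/(2r+\gamma)}$. Then a predictor with the optimal rate exposes $\Omega(N^{\gamma/(2r+\gamma)})$ training inputs. For comparison, a blind guess is a training input with probability at most $N^{-2}$.

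The attacker sees neither the messages nor the code of the predictor, so encrypting or obfuscating them does not help. Since $L$ is fixed and $N$ may be any polynomial, the inputs can be shorter than any fixed positive power of $N$.

### 5.3. Lower Bounds for Private Learners in Expectation

Let $\mathcal P_\ell$ consist of the distributions in $\mathcal P$, for the kernel $K^*$, whose inputs have length $L(\ell)$.

**Theorem 2.** *Under Assumption 4, let $N(\ell)$ be polynomially bounded, $\varepsilon\le\log N$ and $\delta\in[0,1]$. Suppose an efficient learner for $K^*$ is $(\varepsilon,\delta)$-private outside $J$, and $\mathbb E|J|\le m$ for every $\rho\in\mathcal P_\ell$. Then, for large $\ell$,*
$$\sup_{\rho\in\mathcal P_\ell}\mathbb E\,\mathcal R(\hat f)\ \ge\ c\Big[(1+m^{1/\gamma}+N\delta)^{-2r}+N^{-\frac{2r}{2r+\gamma}}\Big],$$
*where $c>0$ depends only on $r$ and $\gamma$. If $J$ is independent of the data, $m^{1/\gamma}$ can be replaced by $m$.*

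*Proof.* See Supplementary C. ∎

For $m=0$ and $\delta\le1/N$, the risk stays above a constant for every polynomial sample size.

We provide no efficient membership test for $X^*$, and the attacker may query outside it. The next result concerns kernels that are positive semidefinite on *all* strings. In exchange, the inputs are longer and privacy is required whichever circuit the learner is given.

**Theorem 3.** *Under Assumption 4, let an efficient learner receive a kernel circuit together with the data. Suppose it is $(\varepsilon,\delta)$-differentially private for every circuit, positive semidefinite or not, where $\varepsilon\le\log N$ and $\delta\in[0,1]$. For large $N$, there is a circuit of size $\mathrm{poly}(N)$ computing a $\{0,\pm1\}$-valued positive semidefinite kernel on a full cube $\{0,1\}^{\mathrm{poly}(N)}$, and there is $\rho\in\mathcal P$, such that*
$$\mathbb E\,\mathcal R(\hat f)\ge c(1+N\delta)^{-2r}.$$

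*Proof.* See Supplementary D. ∎

### 5.4. Optimal Learning Rate for DKRR-NY-PC

**Theorem 4.** *Let $K(x,x)\le1$, let $\varepsilon\in(0,1]$, and let $\lambda\in[N^{-1/(2r+\gamma)},1]$ be a power of two. For $N\ge N_0(r,\gamma,Q,R,\varepsilon)$ and any $p$, Algorithm 1, including all its broadcasts, is $(\varepsilon,\delta_N)$-private outside $J$. It is also $(\varepsilon,\delta_N+\beta/(N\lambda))$-differentially private. For every $\rho\in\mathcal P$,*
$$\mathbb E\,\mathcal R(\hat f)=O(\lambda^{2r}),\qquad \mathbb E|J|=\begin{cases}O(\lambda^{-1}\log N)&\text{with the uniform rule,}\\ O(\lambda^{-\gamma}\log N)&\text{with the leverage rule.}\end{cases}$$
*If $X$ is finite, skipping Step 1 and taking $V=\mathcal H$ gives the same risk bound with $J=\emptyset$. No constant depends on $K$ or $|X|$.*

*Proof.* See Supplementary E. ∎

The last statement applies to $K^*$ on strings of a given length. Without the time limit, this kernel can therefore be learned privately at the optimal rate.

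**Corollary 1.** *Under Assumption 4, fix $\varepsilon\in(0,1]$. To reach expected risk $O(N^{-2r/(2r+\gamma)})$ over $\mathcal P$, the following orders are necessary for efficient learners on $K^*$. Up to a factor $O(\log N)$, they suffice for Algorithm 1 on every kernel with $K(x,x)\le1$.*

1. *$N^{\gamma/(2r+\gamma)}$ disclosed examples, under $(\varepsilon,1/N)$-privacy outside $J$.*
2. *$N^{1/(2r+\gamma)}$ disclosed examples, if in addition $J$ is independent of the data.*
3. *$\delta=N^{-(2r+\gamma-1)/(2r+\gamma)}$, under ordinary $(\varepsilon,\delta)$-differential privacy.*

*Proof.* Combine Theorem 2 with Theorem 4 at $\lambda\asymp N^{-1/(2r+\gamma)}$. ∎

### 5.5. Comparison with the Related Work

Table 1 lists the disclosure at the optimal rate. Earlier analyses show that certain numbers of centers suffice for one family of estimators. The lower bounds show that the same numbers govern all efficient learners, whatever the form of their predictors.

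*Table 1. Disclosed examples, without logarithms. Lower bounds are for $K^*$ under LWE.*

| Learner | Disclosed | Other examples |
|---|---|---|
| DKRR-NY-CM (Yin et al., 2021) | $N^{1/(2r+\gamma)}$ | no formal guarantee |
| Leverage Nyström (Rudi et al., 2018) | $N^{\gamma/(2r+\gamma)}$ | no formal guarantee |
| Algorithm 1, uniform rule | $N^{1/(2r+\gamma)}$ | private |
| Any efficient learner with data-independent $J$ (Theorem 2) | $\gtrsim N^{1/(2r+\gamma)}$ | assumed private |
| Algorithm 1, leverage rule | $N^{\gamma/(2r+\gamma)}$ | private |
| Any efficient learner (Theorem 1) | $\gtrsim N^{\gamma/(2r+\gamma)}$ | no assumption |
| Unlimited time, finite $X$ (Theorem 4) | $0$ | private |

The main obstacle to using traitor tracing is that a kernel treats training and test inputs alike. If training inputs carry decryption keys, so does the test input, and the predictor could simply use those. We arrange that any two distinct records in a cell can decrypt each other, while no record can decrypt itself. An accurate predictor must then carry a key from the training set. The device behind this, a pair of cryptosystems for each bit of a name, is classical (Dolev et al., 2000).

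## 6. Conclusions

Under LWE and in the worst case over kernels, Nyström methods disclose essentially the least data that efficient rate-optimal learning allows. With a trusted aggregator, every other example can be protected at no cost in the rate. The hard kernel is artificial, and the lower bounds do not concern kernels with efficient random features, such as the Gaussian. It remains open whether a kernel used in practice has the same property.

# SUPPLEMENTARY

## A. Notations and Preliminaries

"Indistinguishable" always refers to polynomial-size circuits. We set $\operatorname{sign}(0)=1$.

**Proposition 1** (Håstad et al., 1999; Naor, 1991). *If one-way functions exist, then so do:*

- *a generator that expands a uniform seed $s\in\{0,1\}^\ell$ into a stream whose prefixes of polynomial length are efficiently computable and indistinguishable from uniform;*
- *a randomized polynomial-time commitment $\mathrm{Com}$ such that $\mathrm{Com}(s)$ and $\mathrm{Com}(0^\ell)$ are indistinguishable even given $s$, and with probability $1-\mathrm{negl}$ the string $\mathrm{Com}(s)$ opens to no other value.*

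Here the receiver's random string in Naor's scheme is treated as part of the commitment.

**Proposition 2** (Peikert & Shiehian, 2019; Feige et al., 1999). *Under Assumption 4, every NP language has noninteractive proofs, relative to a random reference string, with two properties. With probability $1-\mathrm{negl}$, no false statement has an accepted proof. Moreover, an efficient simulator can generate a reference string with a trapdoor, and use the trapdoor to produce proofs one statement at a time. For polynomially many true statements, its output is indistinguishable from the real one.*

**Proposition 3.** *The following bounds hold.*

(a) (Rudi et al., 2015) *If $0<\lambda\le\|C\|$ and $b=\log\frac4{\lambda\eta}$, then with probability at least $1-\eta$,*
$$C-C_N\preceq\Big(\frac{2b}{3N}+\sqrt{\frac{2b}{N\lambda}}\Big)C_\lambda .$$

(b) (Caponnetto & De Vito, 2007) *Consider $N$ i.i.d. centered Hilbert-space vectors with norm at most $b$ and second moment at most $v$. With probability at least $1-\eta$, their mean has norm at most $4(b/N+\sqrt{v/N})\log(2/\eta)$.*

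(c) (Tropp, 2012) *Let $Y_i$ be independent centered symmetric $d\times d$ matrices with $\|Y_i\|\le b$ and $\|\sum_i\mathbb EY_i^2\|\le v$. Then*
$$\Pr\Big[\Big\|\sum_iY_i\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

(d) (Bun & Steinke, 2016) *An adaptive composition of $n$ Gaussian mechanisms with sensitivity $\Delta$ and variance $\tau^2$ is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-differentially private, where $\varrho=n\Delta^2/(2\tau^2)$.*

**On property (T2).** Goyal et al. (2018) state this property as an inequality: the probability of a correct nonempty trace is at least the probability of a good decoder, minus $\mathrm{negl}$. Our form follows by running their tracer at accuracy $1/(2w)$.

Indeed, let the adversary estimate the advantage of $B$ to within $1/(8w)$, using the public key. If the estimate is below $3/(4w)$, it replaces $B$ by a fixed constant circuit. Up to negligible probability, every $B$ with advantage at least $1/w$ is kept, and every kept $B$ has advantage at least $1/(2w)$. The constant circuit is traced to $\emptyset$ by (T1), because an adversary with no keys can output it. Their inequality therefore says that a kept $B$ has an empty trace with negligible probability.

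## B. Proof of Theorem 1

### B.1. Construction of the Kernel

A *header* consists of positive integers $\ell,h,k,u$, with $k\le h<2^\ell$ and $u\le\ell$, together with a commitment to a seed $s\in\{0,1\}^\ell$. Put $U=2^u$. Using the stream generated by $s$ as coins, build a *population* as follows.

For every cell $a\in[h]$, position $j\in[u]$ and bit $b$, set up a tracing scheme $\Pi_{a,j,b}$ whose users are the names $z\in\{0,1\}^u$. For every pair $(a,z)$, draw a uniform sign $\sigma_{a,z}$ and form the record
$$x_{a,z}=\big(\text{header},\ a,\ z,\ (\mathrm{key}_j)_{j\le u},\ (c_j)_{j\le u}\big),$$
where

- $\mathrm{key}_j$ is the key of user $z$ in $\Pi_{a,j,z_j}$;
- $c_j$ is an encryption of $\sigma_{a,z}$ in the *other* scheme, $\Pi_{a,j,1-z_j}$.

By succinctness, records can be padded to a fixed polynomial length $L(\ell)$. A record is *active* if $a\le k$.

Call a header *proper* if its commitment opens to exactly one seed and, in the resulting population, every ciphertext is decrypted correctly by every user key of its scheme. Let $X^*$ be the union of the populations of all proper headers.

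Define $K^*(x,x')$ by the following polynomial-time rule.

1. If the headers differ, the cells differ, or the records are inactive, return $0$.
2. Otherwise, if the names are equal, return $1$.
3. Otherwise, find the first $j$ with $z_j\ne z'_j$. The $j$th key of each record belongs to the scheme of the $j$th ciphertext of the other. Decrypt both signs and return their product.

**Lemma 1.** *$K^*$ is positive semidefinite on $X^*$.*

*Proof.* A proper header determines its population. Take orthonormal vectors $e_{\text{header},a}$. Map an active record $x_{a,z}$ to $\sigma_{a,z}e_{\text{header},a}$ and an inactive record to $0$. The rule returns the inner product of these vectors. ∎

### B.2. Construction of the Distribution

Given $N$ and $h$, let $k=\lfloor h^\gamma\rfloor$, and let $U$ be the least power of two with $U\ge32\ell N^3$. Let $\theta$ be the power of two satisfying
$$\tfrac1{16}<\theta^2kh^{2r-1}\le\tfrac14. \tag{1}$$
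Draw a uniform seed and commit to it. The description of $\rho$ consists of the header, the seed and $\theta$. Under $\rho$, the input is uniform on the $hU$ records. The label is $\theta\sigma_{a,z}$ for an active record and $0$ otherwise.

Call an active record *misclassified* if $\operatorname{sign}\hat f(x_{a,z})\ne\sigma_{a,z}$. Let $\mathcal G$ be the event that at most $kU/8$ active records are misclassified.

**Lemma 2.** *If the header is proper, then $\rho\in\mathcal P$, and $\mathcal R(\hat f)\le h^{-2r}/128$ implies $\mathcal G$.*

*Proof.* Write $e_a$ for $e_{\text{header},a}$. Then
$$C=h^{-1}\sum_{a\le k}e_a\otimes e_a,\qquad f_{\mathcal H}=\theta\sum_{a\le k}e_a.$$
Since $1+t\ge t^\gamma$, we have $\mathcal N(\lambda)=k/(1+h\lambda)\le\lambda^{-\gamma}$. By (1), $g=h^{r-1/2}f_{\mathcal H}$ has norm at most $1/2$. Hence $\rho\in\mathcal P$.

Each misclassified record contributes at least $\theta^2/(hU)$ to the risk. Outside $\mathcal G$, the risk therefore exceeds $k\theta^2/(8h)>h^{-2r}/128$. ∎

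### B.3. The Attack

For $a\le k$, a name $z$ and a position $j$, define a decoder $B_{a,z,j}$ for the scheme $\Pi_{a,j,1-z_j}$. On input $c$, it forms a string with the header, cell, name and keys of $x_{a,z}$. It fills the ciphertext positions as follows:

- positions before $j$ receive fresh encryptions of $+1$ in their respective schemes;
- position $j$ receives $c$;
- positions after $j$ receive fresh encryptions of $-1$.

It returns the sign of $\hat f$ on this string.

The attacker regenerates all keys from the seed and traces each of these $kUu$ decoders with $w=6u$. Whenever a name $z'$ is traced in cell $a$, it puts $x_{a,z'}$ into $T$. This takes polynomial time, and $T$ contains only active records.

**Lemma 3.** *Let the learner be efficient, and allow it to receive the header. With probability $1-\mathrm{negl}$, the header is proper, $T\subseteq\{x_1,\dots,x_N\}$, and $\mathcal G$ implies $|T|\ge k/2$.*

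*Proof.* **Step 1: removing the seed.** The commitment has a unique opening value with probability $1-\mathrm{negl}$. Given the header and the coins, a polynomial-size randomized circuit can perform the rest of the experiment. It builds the population, checks the decryptions, draws $D$, runs the learner and the attacker, and tests the two conclusions about $T$. It needs neither the seed nor an opening.

By Proposition 1, we may first replace the commitment by $\mathrm{Com}(0^\ell)$ and then replace the coins by uniform bits. Each change alters the probability of failure by $\mathrm{negl}$. We work in this new experiment. All schemes and signs are now independent, and all decryptions are correct with probability $1-\mathrm{negl}$.

**Step 2: applying tracing security.** Fix $(a,z,j)$ and put $\Pi=\Pi_{a,j,1-z_j}$. Consider the following adversary against $\Pi$. It generates all other schemes and all signs itself, and draws the cells and names of the $N$ training records. It requests the keys of
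$$S=\{z':\ x_{a,z'}\text{ is a training input and }z'_j=1-z_j\}.$$
These are the only keys of $\Pi$ that occur in $D$. The adversary makes all required ciphertexts with public keys, so it can construct $D$ and run the learner.

It then outputs $B_{a,z,j}$. This is possible because the keys of $x_{a,z}$ belong to the schemes $\Pi_{a,j',z_{j'}}$, and none of these is $\Pi$.

The simulation is exact, so (T1) and (T2) hold for this decoder with probability $1-\mathrm{negl}$. Security is nonuniform, so the bound holds for the worst triple $(a,z,j)$. A union bound covers all triples. In particular, every element of $T$ is a training input.

**Step 3: from the population to fresh records.** Condition on the header, all keys, $D$ and $\hat f$. Let $\alpha_{a,z}$ be the probability that $\operatorname{sign}\hat f$ is correct on $x_{a,z}$ when its sign and ciphertexts are redrawn.

The signs and ciphertexts of records outside $D$ are still independent and have exactly this fresh law. Their correctness indicators are therefore independent Bernoulli variables with means $\alpha_{a,z}$.

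Suppose that $\alpha_{a,z}<2/3$ for every $z$. At most $N\le U/24$ records of cell $a$ are in $D$. For $3U/4$ records of the cell to be classified correctly, the sum of the remaining indicators must exceed its mean by at least $U/24$. By Hoeffding's inequality, this has probability at most $e^{-U/288}=\mathrm{negl}$.

Hence, with probability $1-\mathrm{negl}$, every active cell with at most $U/4$ misclassified records has a name $z$ with $\alpha_{a,z}\ge2/3$.

**Step 4: finding a good decoder.** Fix such a pair $(a,z)$. Let $\mu_j$ be the probability of output $+1$ when the first $j$ ciphertexts freshly encrypt $+1$ and the others freshly encrypt $-1$. Then
$$\alpha_{a,z}=\tfrac12+\tfrac12(\mu_u-\mu_0),$$
so some $j$ satisfies $\mu_j-\mu_{j-1}\ge1/(3u)$. The advantage of $B_{a,z,j}$ is $(\mu_j-\mu_{j-1})/2\ge1/(6u)$. By (T2), the set $T$ contains a record of cell $a$.

On $\mathcal G$, at least $k/2$ active cells have at most $U/4$ misclassified records. Each contributes a different element of $T$. ∎

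Theorem 1 follows from Lemmas 1–3. ∎

## C. Proof of Theorem 2

We may assume $m\le N$, so that all values of $h$ below are polynomially bounded.

### C.1. The Disclosure Term

Use the distribution of Section B.2, conditioned on a proper header. The conditioning changes probabilities by $\mathrm{negl}$.

Let $D^{(i)}$ be $D$ with example $i$ redrawn, and let $T^{(i)}$ be the result of attacking the predictor trained on $D^{(i)}$. Given $\rho$, the input $x_i$ is independent of $D^{(i)}$. Lemma 3 therefore gives
$$\Pr[x_i\in T^{(i)}]\le N/U+\mathrm{negl}.$$

Fix $\rho$, both datasets and the attacker's coins. The statement "the attacker outputs $x_i$" is then an event about the predictor, and this event is empty unless $x_i$ is active. Applying Definition 1 and averaging,
$$\Pr[x_i\in T,\ i\notin J]\le e^\varepsilon(N/U+\mathrm{negl})+\delta k/h .$$
Sum over $i$, using $e^\varepsilon N^2/U\le1/\ell$. Together with Lemma 3, this yields
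$$\frac k2\Pr[\mathcal G]\le\mathbb E\,\#\{i\in J:x_i\text{ is active}\}+\frac{N\delta k}h+o(1). \tag{2}$$

In general, the expectation in (2) is at most $m$. Since $k\ge\max(1,h^\gamma/2)$,
$$\Pr[\mathcal G]\le4mh^{-\gamma}+2N\delta/h+o(1).$$
In this case take $h=\lceil1+(16m)^{1/\gamma}+8N\delta\rceil$.

If $J$ is independent of the data, the expectation is at most $mk/h$, so
$$\Pr[\mathcal G]\le2(m+N\delta)/h+o(1).$$
In this case take $h=\lceil1+4m+4N\delta\rceil$.

Either choice gives $\Pr[\mathcal G]\le1/2+o(1)$. By Lemma 2, the expected risk averaged over $\rho$ is at least $h^{-2r}/384$ for large $\ell$.

### C.2. The Statistical Term

This is the usual Assouad argument. Take $h=\lceil4N^{1/(2r+\gamma)}\rceil$ and fix a proper header. For $\nu\in\{\pm1\}^k$, use labels in $\{\pm1\}$ with mean $\theta\nu_a\sigma_{a,z}$ on active records and mean zero elsewhere. As in Lemma 2, these distributions lie in $\mathcal P_\ell$.

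Let $\hat\nu_a=\operatorname{sign}\sum_z\sigma_{a,z}\hat f(x_{a,z})$. If $\hat\nu_a\ne\nu_a$, Jensen's inequality shows that cell $a$ contributes at least $\theta^2/h$ to the risk.

Since $\theta\le1/2$, flipping $\nu_a$ changes the law of $D$ by a Kullback–Leibler divergence of
$$\frac Nh\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{4N\theta^2}h\le2Nh^{-2r-\gamma}\le\frac12 .$$
By Pinsker's inequality, $\Pr[\hat\nu_a\ne\nu_a]\ge1/4$ for uniform $\nu$. The average risk is thus at least $k\theta^2/(4h)\ge h^{-2r}/64$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

## D. Proof of Theorem 3

Put $\ell=N$ and $h=\lceil1+4N\delta\rceil$, and draw a population as in Section B.2. For a string $x$, consider the statement "the commitment in the header opens to a seed whose population contains $x$". Given an opening, it can be verified in time $\mathrm{poly}(N)$. Draw a reference string from Proposition 2, and append a proof of this statement to each record.

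Let $K'$ be the circuit, with the header and reference string built in, that applies the rule for $K^*$ if both proofs are accepted and returns $0$ otherwise.

With probability $1-\mathrm{negl}$, the header is proper and only population records have accepted proofs. Then $K'$ is positive semidefinite on all strings: use the features of Lemma 1 for accepted strings and $0$ for the others. Lemma 2 applies to the distribution of the extended records. It therefore suffices to show that $\Pr[\mathcal G]\le1/2+o(1)$ for the given learner $\mathcal A$.

Replace the reference string and all proofs by simulated ones. The event $\mathcal G$ can be tested efficiently from the population and its signs, so its probability changes by $\mathrm{negl}$.

Let $\Phi$ be the circuit that appends a simulated proof to any string with cell $a$ and name $z$. It contains the trapdoor and independent simulator coins for each of the $hU$ pairs $(a,z)$. Consider the learner for $K^*$ that receives the header, generates the simulated $K'$ and $\Phi$, and outputs
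$$\mathcal A\big(K',\Phi(D)\big)\circ\Phi .$$

This learner is efficient, and its event $\mathcal G$ is exactly that of the simulated experiment. For a fixed header, $K'$ and $\Phi$ are independent of $D$, and $\Phi$ acts on each example separately. Since $\mathcal A$ is private for every circuit, the new learner is $(\varepsilon,\delta)$-differentially private.

The derivation of (2) compares only datasets with the same header, so it applies with $J=\emptyset$. It gives
$$\Pr[\mathcal G]\le2N\delta/h+o(1)\le1/2+o(1). \qquad ∎$$

## E. Proof of Theorem 4

Throughout, $N\lambda\ge N^{(2r+\gamma-1)/(2r+\gamma)}$, which eventually exceeds every fixed power of $\log N$. Also, $1/N\le\lambda^{2r+\gamma}$.

### E.1. Privacy

For every dataset and every history, $q_{t,i}\le\beta/(N\lambda_{t-1})$. Under either rule, the volunteering probabilities of one example therefore sum to at most $\beta/(N\lambda)\le\varepsilon/4$.

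Let $D$ and $D'$ differ in example $i$. Fix an outcome of Step 1 in which $i$ never volunteers. The operators $\tilde C_t$, the space $V$ and the volunteering probabilities of all other examples are the same for both datasets. The ratio of the probabilities of this outcome is thus at most $(1-\varepsilon/4)^{-1}\le e^{\varepsilon/2}$.

Given $V$, Step 2 consists of $2M$ Gaussian mechanisms with sensitivity $2\Lambda/N$. Proposition 3(d) applies with $\varrho=\varepsilon^2/(25\log^2N)$ and gives $(\varepsilon/2,\delta_N)$-privacy. Summing over the outcomes of Step 1 with $i\notin J$ verifies Definition 1. Adding $\Pr[i\in J]\le\beta/(N\lambda)$ gives ordinary differential privacy.

### E.2. The Centers

Put $W_t=C_N+\lambda_tI$ and $W=C_N+\lambda I$.

**Lemma 4.** *The bounds on $\mathbb E|J|$ in Theorem 4 hold. Moreover, with probability $1-O(N^{-2})$,*
$$\|(I-P)W^{1/2}\|^2\le2\lambda. \tag{3}$$

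*Proof.* For the leverage rule, we show inductively that
$$\tfrac12W_t\preceq\tilde C_t+\lambda_tI\preceq\tfrac32W_t. \tag{4}$$
This holds at $t=0$ because $\|C_N\|\le1$.

Suppose it holds at $t-1$, and put $v_i=W_t^{-1/2}K_{x_i}$. Since $W_t\preceq W_{t-1}\preceq2W_t$,
$$\frac{\beta\|v_i\|^2}{3N}\le q_{t,i}\le\frac{2\beta\|v_i\|^2}N .$$
Let $\chi_i$ indicate volunteering at stage $t$. Omitting indices with $v_i=0$,
$$W_t^{-1/2}(\tilde C_t-C_N)W_t^{-1/2}=\frac1N\sum_i\Big(\frac{\chi_i}{q_{t,i}}-1\Big)v_i\otimes v_i .$$
Proposition 3(c) applies in dimension at most $N$, with $b=v=3/\beta$. The sum has norm at most $1/2$ except with probability $2Ne^{-\beta/28}=2N^{-3}$. This proves (4).

On the induction event, stage $t$ has at most $2\beta\operatorname{Tr}(C_NW_t^{-1})$ volunteers in conditional expectation. By concavity, $\mathbb E\operatorname{Tr}(C_NW_t^{-1})\le\mathcal N(\lambda_t)\le Q\lambda_t^{-\gamma}$. Summing over $t$ and including the failure event gives $\mathbb E|J|=O(\lambda^{-\gamma}\log N)$.

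For the uniform rule, $\mathbb E|J|=\beta/\lambda$. The same concentration argument gives (4) at $t_*$ in one step, because $\|v_i\|^2\le1/\lambda$.

Finally, $(I-P)\tilde C_{t_*}=0$, so (4) implies $(I-P)W(I-P)\preceq2\lambda I$. ∎

If $V=\mathcal H$, inequality (3) is trivial. The rest of the proof covers this case as well.

### E.3. Error Decomposition

Let
$$\xi=\frac1N\sum_i(y_i-f_{\mathcal H}(x_i))K_{x_i},\qquad Z=\|C_\lambda^{-1/2}\xi\|_{\mathcal H}.$$
Then $\mathbb EZ^2\le\mathcal N(\lambda)/N\le Q\lambda^{2r}$.

Let $\mathcal F$ be the event that (3) holds, $C_\lambda\preceq2W$, and $Z\le c_1\lambda^r\log N$. For a suitable constant $c_1$, we have $\Pr[\mathcal F]=1-O(1/N)$. The second condition follows from Proposition 3(a), and it is trivial when $\lambda>\|C\|$. The third follows from Proposition 3(b) with $b=2/\sqrt\lambda$ and $v=\mathcal N(\lambda)$.

Write $\|f\|_W=\|W^{1/2}f\|_{\mathcal H}$, and let $f^V$ be the exact Nyström solution.

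**Lemma 5.** *On $\mathcal F$, $\|f^V-f_{\mathcal H}\|_W\le\sqrt2\,(Z+3R\lambda^r)$ and $\|f^V\|_{\mathcal H}=O(\log N)$.*

*Proof.* Put $\alpha=r-1/2\in[0,1/2]$. Operator monotonicity gives $C^{2\alpha}\preceq(2W)^{2\alpha}$, and hence $\|W^{-\alpha}f_{\mathcal H}\|_{\mathcal H}\le\sqrt2R$.

The full KRR solution $f^D$ satisfies $f^D-f_{\mathcal H}=W^{-1}(\xi-\lambda f_{\mathcal H})$. Therefore
$$\|f^D-f_{\mathcal H}\|_W\le\sqrt2\,(Z+R\lambda^r).$$
The Cordes inequality and (3) give $\|(I-P)W^\alpha\|\le(2\lambda)^\alpha$. Therefore
$$\|(I-P)f_{\mathcal H}\|_W\le(2\lambda)^{1/2+\alpha}\sqrt2R\le2\sqrt2R\lambda^r .$$

The solution $f^V$ is the $W$-orthogonal projection of $f^D$ onto $V$. Its $W$-distance to $f_{\mathcal H}$ is thus at most the sum of the last two bounds. The second claim follows from $\|f^V\|_{\mathcal H}\le R+\lambda^{-1/2}\|f^V-f_{\mathcal H}\|_W$. ∎

### E.4. The Noisy Iteration

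Condition on data and centers in $\mathcal F$. Let $A=PWP$, acting on $V$, so that $\lambda I\preceq A\preceq2I$. Without clipping, the iterates would be
$$f_t=f^V-(I-A/2)^tf^V+n_t,\qquad n_t=-\frac\tau2\sum_{s<t}(I-A/2)^{t-1-s}\zeta_s .$$

**Clipping does not occur.** The first two terms together have norm at most $\|f^V\|_{\mathcal H}=O(\log N)$. Each $n_t(x_i)$ is a centered Gaussian with variance at most
$$\frac{\tau^2}{2\lambda}=O\Big(\frac{\Lambda^2\log^3N}{(N\lambda\varepsilon)^2}\Big).$$
By a union bound, $|n_t(x_i)|\le\Lambda/2$ for all $t$ and $i$, with probability at least $1-1/N$. On this event, and for large $N$, every residual is at most $\Lambda$ in absolute value. The clipped and unclipped iterations then coincide.

**The optimization error is negligible.** For $t>M$,
$$\|(I-A/2)^tf^V\|_{\mathcal H}\le e^{-\lambda M/2}\|f^V\|_{\mathcal H}=O(N^{-2}\log N).$$

**The averaged noise is small.** The average of $n_{M+1},\dots,n_{2M}$ has the form
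$$\bar n=-\frac\tau M\sum_{s<2M}G_s\zeta_s,$$
where each $G_s$ is a partial sum of the series $\frac12\sum_{j\ge0}(I-A/2)^j=A^{-1}$. Hence $G_s^2\preceq A^{-2}\preceq\lambda^{-1}A^{-1}$.

The operator $W^{1/2}PA^{-1}PW^{1/2}$ is an orthogonal projection, so $PA^{-1}P\preceq W^{-1}\preceq2C_\lambda^{-1}$. It follows that
$$\mathbb E\|\bar n\|_\rho^2\le\frac{4\tau^2}{M\lambda}\mathcal N(\lambda)=\frac{400\log^6N}{\varepsilon^2N\lambda}\cdot\frac{\mathcal N(\lambda)}N=O(\lambda^{2r}).$$

**Conclusion.** On $\mathcal F$, we have $\|f\|_\rho^2\le2\|f\|_W^2$. Lemma 5, the bound on $\mathbb EZ^2$, and the last two estimates show that this event contributes $O(\lambda^{2r})$ to the expected risk of the unclipped average.

Truncating predictions to $[-1,1]$ cannot increase the risk, and it bounds the risk by $4$. The failure events therefore contribute $O(1/N)=O(\lambda^{2r})$. This proves $\mathbb E\,\mathcal R(\hat f)=O(\lambda^{2r})$. ∎
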